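# Limited Memory Bundle Algorithms for Stationary Points of the Lagrangian in Inequality Constrained Lipschitz Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract**

The limited memory interior point bundle method of Karmitsa, Mäkelä and Ali seeks points at which the Lagrangian itself is stationary. This is stronger than the usual nonsmooth KKT inclusion, but their convergence theorem assumes complementarity and semismoothness and gives no rate. We describe two randomized methods for Lipschitz problems with a strictly feasible starting point, an objective bounded below on the feasible set, and gradients available almost everywhere. For the first method, almost surely, every accumulation point satisfies the Lagrangian form of the Fritz John conditions, complementarity included, and is a KKT point if a constraint qualification holds there. Its expected cost is polynomial in the reciprocal tolerances and independent of the dimension. The second method uses a known Lipschitz constant and treats one constraint, or several merged into their maximum. It finds a multiplier and a point that is $(\delta,\varepsilon)$-Goldstein stationary for the normalized Lagrangian in $O(\delta^{-1}\varepsilon^{-3})$ expected evaluations, up to logarithms. This is the order of the known lower bound for zero-respecting methods without constraints.

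**Keywords:** Nonsmooth optimization, constrained optimization, bundle methods, limited memory methods, interior point methods, oracle complexity.

## 1 Introduction

This paper is concerned with bundle algorithms of small storage for the problem

$$
\text{minimize } f(x)\quad\text{subject to } g_i(x)\le 0,\quad i\in\mathcal P=\{1,\dots,p\}, \tag{1}
$$

where $f,g_i:\mathbb R^n\to\mathbb R$ are locally Lipschitz continuous. The functions need not be convex, regular or semismooth. Since $n$ may be large, we want bounds on the number of evaluations that do not depend on it.

A classical way to solve (1) is to apply a bundle method to the improvement function $\max\{f-f(x_k),g_1,\dots,g_p\}$ [17, 20]. Later approaches include gradient sampling with quadratic subproblems [6, 21], second order bundle methods [10], and direct search with a barrier [2]. The guarantees in these works are asymptotic.

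For large problems, Karmitsa, Mäkelä and Ali [16] combined the limited memory bundle method [14] with an interior point technique. Their method aggregates subgradients of the Lagrangian $L(x,\mu)=f(x)+\sum_i\mu_ig_i(x)$. Its analysis uses a compact level set, the Cottle constraint qualification, bounded matrices and a semismoothness condition. The main result [16, Theorem 4.8] states that accumulation points satisfy

$$
0\in\partial L(\bar x,\bar\mu). \tag{2}
$$

They are KKT points *provided that* $\sum_i\mu_{i,k}\,g_i(x_k)\to0$. That limit is not proved in [16].

Complexity bounds for Lipschitz functions came later. They are expressed through Goldstein's subdifferential $\partial_\delta$ [12]. Without constraints, a point with $\operatorname{dist}(0,\partial_\delta f(x))\le\varepsilon$ can be found in $\tilde O(\delta^{-1}\varepsilon^{-3})$ evaluations [7, 8, 24], where $\tilde O$ hides logarithms. Kornowski [19] showed that zero-respecting algorithms cannot improve this order. Deterministic methods admit no dimension-free bound [9, 15]. The same order has been obtained for convex feasible sets by Buzaglo and Kornowski [3], and for problem (1) by Grimmer and Jia [13].

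The result of [13] is the closest to ours. It merges the constraints into $g=\max_ig_i$ and produces a short vector in $\lambda_0\partial_\delta f(x)+\lambda_1\partial_\delta g(x)$. In the limit, under a constraint qualification, this gives

$$
0\in\partial f(\bar x)+\sum_i\bar\mu_i\partial g_i(\bar x), \tag{3}
$$

which is weaker than (2). In (3), the gradients of different functions may be collected on different sides of a kink, and this creates spurious solutions (Example 2.4). We know of no earlier complexity bound for (2) with general Lipschitz data.

We prove three results. All assume a strictly feasible starting point, an objective bounded below on the feasible set, a uniform Lipschitz constant near the feasible level set, and gradients that can be evaluated almost everywhere. The tolerance for complementarity is denoted by $\eta$.

1. For a randomized variable metric interior point method, the complementarity gap tends to zero almost surely. Moreover, almost surely, every accumulation point at which a constraint qualification implied by Cottle's holds is a KKT point satisfying (2). No semismoothness, bound on the multipliers, or knowledge of the Lipschitz constant is required (Theorem 4.5).
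2. For any $p$, and $\eta$ at most the initial slack, this method finds an approximate Fritz John form of (2) in $O(\delta^{-1}\varepsilon^{-3}+\eta^{-1}\varepsilon^{-4}\log(1+p))$ expected evaluations (Theorem 4.4).
3. For one constraint, and hence for the merged formulation used in [13], a second method with a known Lipschitz constant needs only $\tilde O(\delta^{-1}\varepsilon^{-3})$ expected evaluations. Here $\eta$ enters only through a logarithm (Theorem 4.8). Thus the stronger condition costs no more than the weaker one, up to logarithms.

The main difficulty lies in the third result. A step that decreases the Lagrangian can increase $f$ or $g$ by much more. The first method copes with this by taking short steps, which costs a factor $1/\varepsilon$. The second method finds one multiplier for which two long descent steps have errors of opposite signs. It then pushes a path between their endpoints downhill until some point on the path improves both functions.

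The first method never evaluates the objective at an infeasible point, and the second can be run in the same way. Both are new algorithms; we make no claim about the unmodified algorithm of [16].

Section 2 gives the optimality conditions and Section 3 the methods. Section 4 contains the analysis, Section 5 compares the bounds with earlier ones, and Section 6 concludes. The limited memory matrices are discussed in the Appendix.

## 2 Background and Optimality Conditions

We write $B(x;\delta)$ for the closed Euclidean ball and $\partial\varphi$ for the Clarke subdifferential of a locally Lipschitz function $\varphi$. We use the following facts from [5, Chapter 2]. The set $\partial\varphi(x)$ is nonempty, convex and compact. It is bounded in norm by any Lipschitz constant valid near $x$, and it contains $\nabla\varphi(x)$ whenever the gradient exists. The map $\partial\varphi$ is upper semicontinuous, and the sum rule $\partial(a\varphi+b\psi)\subset a\,\partial\varphi+b\,\partial\psi$ holds for all real $a,b$. The *Goldstein subdifferential* is

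$$
\partial_\delta\varphi(x)=\operatorname{conv}\bigcup_{y\in B(x;\delta)}\partial\varphi(y).
$$

It obeys the same sum rule.

Let $S$ be the feasible set of (1), put $g_0=f$, and define

$$
\Lambda=\Big\{\lambda\in\mathbb R^{p+1}_+ \;\Big|\; \sum_{i=0}^p\lambda_i=1\Big\},\qquad L_\lambda=\sum_{i=0}^p\lambda_ig_i .
$$

**DEFINITION 2.1.** A pair $(x,\lambda)\in S\times\Lambda$ is *$(\delta,\varepsilon,\eta)$-stationary* if

$$
\operatorname{dist}(0,\partial_\delta L_\lambda(x))\le\varepsilon
\qquad\text{and}\qquad
\lambda_i=0\ \text{ for all } i\in\mathcal P\text{ with } g_i(x)<-\eta .
$$

It is *stationary* if this holds with $\delta=\varepsilon=\eta=0$.

**THEOREM 2.2** (Clarke [5, Theorem 6.1.1]). *If $x$ is a local minimum of (1), then $(x,\lambda)$ is stationary for some $\lambda\in\Lambda$.*

**DEFINITION 2.3.** A point $x\in S$ is *qualified* if $0\notin\partial(\sum_{i\in\mathcal P}\nu_ig_i)(x)$ for every probability vector $\nu$ supported on the constraints active at $x$.

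By the sum rule, the Cottle condition $0\notin\operatorname{conv}\bigcup\{\partial g_i(x)\mid i\in\mathcal P,\ g_i(x)=0\}$ implies that $x$ is qualified. If $(x,\lambda)$ is stationary and $x$ is qualified, then $\lambda_0>0$. The multipliers $\mu_i=\lambda_i/\lambda_0$ then satisfy (2), (3) and $\mu_ig_i(x)=0$.

**EXAMPLE 2.4.** Let $p=1$, $g_1(a,b)=|a|+b$ and $f(a,b)=-a-g_1(a,b)$. The origin satisfies the Cottle condition, and it satisfies (3) with $\bar\mu_1=1$. It is also Clarke stationary for the improvement function $\max\{f,g_1\}$, which has the gradients $(0,-1)$ and $(\pm1,1)$ arbitrarily near it. Nevertheless, $f$ decreases linearly along the feasible ray $\{(a,-a)\mid a\ge0\}$.

Definition 2.1 rejects this point. With $t=\lambda_1-\lambda_0$, every element of $\partial_\delta L_\lambda(0)$ has the form $(ts-(1-t)/2,\ t)$ with $|s|\le1$. Its norm is at least $\max\{|t|,\frac12-\frac32|t|\}\ge\frac15$, for all $\lambda$ and $\delta$.

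**LEMMA 2.5.** *Let $(x_k,\lambda_k)$ be $(\delta_k,\varepsilon_k,\eta_k)$-stationary, where all three tolerances tend to zero. If $(x_k,\lambda_k)\to(\bar x,\bar\lambda)$, then $(\bar x,\bar\lambda)$ is stationary.*

PROOF. The set $S\times\Lambda$ is closed. If $i\in\mathcal P$ and $g_i(\bar x)<0$, then $g_i(x_k)<-\eta_k$ for large $k$, so $\bar\lambda_i=0$.

Let $C$ be a common Lipschitz constant of $g_0,\dots,g_p$ near $\bar x$, and let $c>0$. For large $k$, the sum rule, upper semicontinuity and convexity give

$$
\partial_{\delta_k}L_{\lambda_k}(x_k)\subset\partial_{\delta_k}L_{\bar\lambda}(x_k)+B(0;C\|\lambda_k-\bar\lambda\|_1)\subset\partial L_{\bar\lambda}(\bar x)+B(0;c).
$$

Hence $\operatorname{dist}(0,\partial L_{\bar\lambda}(\bar x))\le c$ for every $c>0$. □

## 3 Method

Let $x_1$ be a starting point with $g_i(x_1)<0$ for all $i\in\mathcal P$. Let $\delta>0$ be the initial radius tolerance, and put $K=\{x\in S\mid f(x)\le f(x_1)\}$. We assume the following.

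**(A1)** The number $\Delta=f(x_1)-\inf_Sf$ is finite, and $g_0,\dots,g_p$ are $M$-Lipschitz on $B(x;2\delta)$ for every $x\in K$.

**(A2)** An *evaluation* at $y$ provides the values $g_0(y),\dots,g_p(y)$. For $y$ outside a fixed set of measure zero, it also provides their gradients.

If $K$ is compact, as in [16], then (A1) holds for some $M$. Assumption (A2) is that of [8, 13]. It takes the place of the arbitrary subgradients and the semismoothness condition in [16].

**Null steps.** Both methods keep a basic point $x$, a multiplier $\lambda$ and an aggregate subgradient $\tilde\xi$ of $L_\lambda$. For a symmetric positive definite matrix $D$, put $\|\xi\|_D=(\xi^TD\xi)^{1/2}$. A *null step on a segment $[u,u+d]$* draws $z$ uniformly from the segment, computes $\xi=\nabla L_\lambda(z)$, and replaces $\tilde\xi$ by the point of $[\tilde\xi,\xi]$ with the least $D$-norm.

This aggregation goes back to Wolfe [23], and its randomized use to [24, 8]. As in [16], the multiplier stays fixed while subgradients are aggregated.

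### 3.1 Limited memory interior point bundle method

**Dual variables.** Following the barrier principle [11], we compute the dual variables from the slacks. For $\eta,s>0$ define

$$
\tau=\frac{\eta}{\ln(1+p)},\qquad m(s)=\frac1{e^{s/\tau}-1},\qquad \omega_\eta(s)=\max\Big\{m(s)-\frac1p,\,0\Big\}.
$$

Then $\omega_\eta(s)=0$ for $s\ge\eta$, and $s\,\omega_\eta(s)\le\tau$ for all $s>0$. Moreover, $\omega_\eta(s)$ is nondecreasing in $\eta$. At a strictly feasible point $x$ we set

$$
\mu_i=\omega_\eta(-g_i(x))\ \ (i\in\mathcal P),\qquad W=1+\sum_{i\in\mathcal P}\mu_i,\qquad \lambda=(1,\mu)/W. \tag{4}
$$

The step length will shrink with the slack, as in the barrier methods of [22].

**ALGORITHM 3.1.** (Interior point bundle method.)

*Data:* Tolerances $\delta,\varepsilon>0$ and $0<\eta\le\min_{i\in\mathcal P}|g_i(x_1)|$, a matrix bound $\kappa\ge1$, and a guess $\ell_1\ge\varepsilon$ for the Lipschitz constant.

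*Step 0: (Initialization.)* Set $x=x_1$ and $\ell=\ell_1$.

*Step 1: (New bundle.)* Compute $\mu,W,\lambda$ by (4), and set

$$
r=\min\Big\{\frac\delta2,\ \frac{\tau\varepsilon}{48\sqrt\kappa\,W\ell^2}\Big\}. \tag{5}
$$

Draw $z$ uniformly from $B(x;r)$ and set $\tilde\xi=\nabla L_\lambda(z)$. Choose a symmetric matrix $D$ with $I\preceq D\preceq\kappa I$ (see the Appendix).

*Step 2: (Accuracy test.)* If $\|\tilde\xi\|\le\varepsilon$, then *report* $(x,\lambda)$, halve $\delta$, $\varepsilon$ and $\eta$, and go to Step 1.

*Step 3: (Direction finding.)* Set $d=-rD\tilde\xi/\|D\tilde\xi\|$ and $q=-\tilde\xi^Td$. Draw $u$ uniformly from $B\big(x;r\varepsilon/(4\sqrt\kappa\,\ell)\big)$, and evaluate the functions at $u$ and at $y=u+d$.

*Step 4: (Serious step.)* If $L_\lambda(y)\le L_\lambda(x)-q/2$, then set $x=y$ and go to Step 1.

*Step 5: (Null step.)* Take a null step on $[u,y]$. Replace $D$ by any symmetric $D'$ with $I\preceq D'\preceq D$, and go to Step 2.

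*Safeguard:* At every evaluated point $z'$, test whether

$$
|g_i(z')-g_i(x)|\le\ell\,\|z'-x\|, \tag{6}
$$

first for $i\in\mathcal P$ and then for $i=0$. At the first failure, abandon the evaluation, double $\ell$, and go to Step 1.

If only the initial tolerances are wanted, the algorithm is stopped at its first report.

### 3.2 Bundle method with multiplier bisection

The second method treats one constraint $g\le0$. A general problem (1) takes this form with $g=\max_{i\in\mathcal P}g_i$, and stationarity then refers to the Lagrangian of $f$ and $g$. Assumptions (A1) and (A2) carry over, because $\nabla g=\nabla g_i$ almost everywhere on $\{g=g_i\}$.

We suppose that $M$ is known, and we fix $0<\varepsilon\le M$, $\eta>0$ and $0<r\le\delta/3$. We use $D=I$, and put

$$
J=\lceil\log_2(32M/\varepsilon)\rceil,\qquad \theta_0=-\frac\varepsilon2,\qquad \theta_j=\frac{2^{2j/3}\varepsilon}{128}\quad(j\ge1).
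$$

For $t\in[0,1]$ write $L_t=(1-t)f+tg$. At the basic point $x$, define the following functions of the displacement $y$:

$$
\varphi_t(y)=L_t(x+y)-L_t(x),\qquad h(y)=\varphi_1(y)-\varphi_0(y).
$$

Since $\varphi_t=\varphi_0+th$, we have

$$
\max\{\varphi_0,\varphi_1\}\le\varphi_t+|h|. \tag{7}
$$

Thus we look for a displacement at which $\varphi_t$ is negative and $h$ is nearly zero.

**Bundle operations.** To *start a bundle for $t$* means to draw $z$ uniformly from $B(x;r)$ and set $\tilde\xi=\nabla L_t(z)$. Whenever $\tilde\xi$ is set or changed, we test whether $\|\tilde\xi\|\le\varepsilon$. If so, the whole method stops and returns $(x,(1-t,t))$. Otherwise we put $v=-\tilde\xi/\|\tilde\xi\|$.

For $\sigma>0$, the *slope* of the segment $[y,y+\sigma v]$ is $(\varphi_t(y+\sigma v)-\varphi_t(y))/\sigma$. To *correct* on this segment means to draw $u$ uniformly from $B(x+y;\sigma\varepsilon/(8M))$ and take a null step on $[u,u+\sigma v]$.

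**Line search procedure.** The line search has to find a descent step along which the Lagrangian never rises much above its initial value.

**ALGORITHM 3.2.** (Line search for a given $t$.)

*Step 0: (Initialization.)* Start a bundle for $t$.

*Step 1: (Scan.)* For $j=0,1,\dots,J$ in turn, divide $[0,rv]$ into $2^j$ equal pieces and compute their slopes one at a time. As soon as a slope exceeds $\theta_j$, correct on that piece and begin Step 1 again.

*Step 2: (Output.)* Return $d=rv$.

**ALGORITHM 3.3.** (Multiplier bisection method.)

*Step 0: (Initialization.)* Set $x=x_1$.

*Step 1: (Objective step.)* Obtain $d^+$ from Algorithm 3.2 with $t=0$. If $g(x)\ge-\eta$, go to Step 2. Otherwise make one of the following moves and repeat Step 1.

- (a) If $g(x+d^+)<0$, move to $x+d^+$.
- (b) If not, bisect $[x,x+d^+]$, keeping $g<0$ at the first end and $g\ge0$ at the second, until $g\ge-\eta$ at the first end. Move to that end.

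*Step 2: (Multiplier bisection.)* Set $t^+=0$ and $t^-=1$, and obtain $d^-$ from Algorithm 3.2 with $t=1$. If $h(d^+)\le0$, move to $x+d^+$ and go to Step 1. If $h(d^-)\ge0$, move to $x+d^-$ and go to Step 1.

Otherwise do the following $J$ times. Obtain $d$ from Algorithm 3.2 with $t=(t^++t^-)/2$. If $h(d)>0$, set $(t^+,d^+)=(t,d)$; if not, set $(t^-,d^-)=(t,d)$.

Finally, set $t=t^+$ and start a bundle for $t$.

*Step 3: (Path search.)* Parametrize by arc length the polygonal path with the consecutive vertices

$$
d^+,\qquad d^++rv,\qquad rv,\qquad d^-+rv,\qquad d^- .
$$

Bisect it $J+1$ times, keeping $h>0$ at one end and $h\le0$ at the other. Let $y$ be an end of the last arc.

*Step 4: (Serious or null step.)* If $\varphi_t(y)\le-r\varepsilon/4$, move to $x+y$ and go to Step 1. Otherwise write $y=y'+\sigma v$, taking $y'=d^+$ on the first edge, $y'=d^-$ on the last edge, and $\sigma=r$ on the two middle edges. Correct on $[y',y]$ and go to Step 3.

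All points evaluated at the basic point $x$ lie in $B(x;3r)\subset B(x;\delta)$. The method stores a fixed number of vectors.

## 4 Convergence Analysis

We assume (A1) and (A2) throughout. We first bound the work spent on null steps, then analyze Algorithm 3.1, and finally Algorithm 3.3. All constants hidden by $O(\cdot)$ in this section are absolute.

In both methods, the vector $d$ of a null step is fixed before $u$ is drawn from a ball. By Fubini's theorem, almost surely the segment $[u,u+d]$ meets the exceptional set of (A2) in a set of length zero. Since $L_\lambda$ is absolutely continuous on the segment, the sampled gradient satisfies

$$
\mathbb E[\xi^Td]=L_\lambda(u+d)-L_\lambda(u). \tag{8}
$$

Here the expectation is conditional on everything that precedes the draw of $z$, including $u$. The gradients used to start bundles are also available almost surely.

**LEMMA 4.1.** *Fix $x$ and $\lambda$, and let $L_\lambda$ be $M$-Lipschitz on a neighbourhood of $B(x;\delta)$. Consider a run of null steps on segments $[u_j,u_j+d_j]\subset B(x;\delta)$, with aggregates $\tilde\xi_j$ and matrices $I\preceq D_{j+1}\preceq D_j\preceq\kappa I$. Let $\tilde\xi_1\in\partial_\delta L_\lambda(x)$. Suppose that every step taken satisfies (8), that $\|\tilde\xi_j\|>\varepsilon$, that $d_j=-\sigma_jD_j\tilde\xi_j/\|\tilde\xi_j\|_{D_j}$ with $\sigma_j>0$, and that*

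$$
G_j:=\|\tilde\xi_j\|_{D_j}+\frac{L_\lambda(u_j+d_j)-L_\lambda(u_j)}{\sigma_j}\ \ge\ \frac14\|\tilde\xi_j\|_{D_j}. \tag{9}
$$

*Then all aggregates belong to $\partial_\delta L_\lambda(x)$, and the number $N$ of steps satisfies*

$$
\mathbb E\sum_{j=1}^N\Big(\frac{G_j}\varepsilon\Big)^{3/2}\le\frac{80\kappa M^2}{\varepsilon^2},\qquad \mathbb E N\le\frac{640\kappa M^2}{\varepsilon^2}.
$$

PROOF. The first claim follows from the convexity of $\partial_\delta L_\lambda(x)$. In particular, all aggregates and sampled gradients have $D_j$-norm at most $A=\sqrt\kappa M$.

Consider one step and drop its index. Put $w=\|\tilde\xi\|_D^2>\varepsilon^2$, and let $w^+$ be the corresponding quantity after the step. By (8),

$$
\mathbb E[\tilde\xi^TD(\tilde\xi-\xi)]=G\sqrt w .
$$

The left side is at most $2A^2$, so $\alpha=G\sqrt w/(4A^2)$ lies in $[0,1]$. The new aggregate has least $D$-norm on $[\tilde\xi,\xi]$, and the matrix does not increase. Hence

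$$
\mathbb E w^+\le\mathbb E\|\tilde\xi+\alpha(\xi-\tilde\xi)\|_D^2\le w-2\alpha G\sqrt w+4\alpha^2A^2=w-\frac{G^2w}{4A^2}.
$$

The function $V(w)=(w+\varepsilon^2)^{-1/4}$ is convex and decreasing, and $-V'(w)\ge\frac14(2w)^{-5/4}$ for $w\ge\varepsilon^2$. By (9), $w^{1/4}\le2\sqrt G$. Therefore

$$
\mathbb E V(w^+)-V(w)\ge\frac{2^{-5/4}G^2}{16A^2w^{1/4}}\ge\frac{G^{3/2}}{80A^2}.
$$

Sum over the first $\min\{N,k\}$ steps, take expectations, use $0<V\le\varepsilon^{-1/2}$, and let $k\to\infty$. This gives the first bound. The second follows because $G_j\ge\varepsilon/4$. □

### 4.1 The interior point method

For strictly feasible $x$ define the merit function

$$
\Phi_\eta(x)=f(x)+\sum_{i\in\mathcal P}\int_{-g_i(x)}^\infty\omega_\eta(s)\,ds .
$$

We have $\Phi_\eta\ge f$, and $\Phi_\eta(x)$ does not increase when $\eta$ is halved. For the initial $\eta$ we have $\Phi_\eta(x_1)=f(x_1)$.

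**LEMMA 4.2.** *Let $x$ be strictly feasible, with $\mu,W,\lambda$ given by (4). Suppose that $|g_i(y)-g_i(x)|\le\beta\le\tau/(4W)$ for all $i\in\mathcal P$. Then $y$ is strictly feasible, and*

$$
\Phi_\eta(y)-\Phi_\eta(x)\le W\big(L_\lambda(y)-L_\lambda(x)\big)+3W^2\beta^2/\tau .
$$

PROOF. Put $s_i=-g_i(x)$ and $m_i=m(s_i)$. Since $m_i\le\mu_i+1/p$, we have $\sum_im_i\le W$, and hence $1+m_i\le2W$. For $s\ge s_i-\beta$,

$$
e^{s/\tau}-1\ge\Big(1+\frac1{m_i}\Big)\Big(1-\frac\beta\tau\Big)-1=\frac{1-(1+m_i)\beta/\tau}{m_i}\ge\frac1{2m_i}.
$$

Thus $s>0$, which proves strict feasibility. It also follows that $m(s)\le2m_i$, and so

$$
|m'(s)|=\frac{m(s)(1+m(s))}\tau\le\frac{6Wm_i}\tau .
$$

Hence $\omega_\eta$ is Lipschitz on $[s_i-\beta,\infty)$ with constant $6Wm_i/\tau$. In passing from $x$ to $y$, the $i$th integral in $\Phi_\eta$ therefore increases by at most

$$
\mu_i\big(g_i(y)-g_i(x)\big)+3Wm_i\beta^2/\tau .
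$$

Sum over $i$ and add $f(y)-f(x)$. □

By enlarging $M$ if necessary, we suppose in this subsection that $M\ge\ell_1$. A *cycle* is the part of the computation from one entry into Step 1 to the next.

**LEMMA 4.3.** *Algorithm 3.1 has the following properties.*

1. *All basic points lie in $K$, and $f$ is evaluated only at strictly feasible points.*
2. *A serious step has length at most $2r$ and decreases $\Phi_\eta$ by at least $Wr\|\tilde\xi\|/(4\sqrt\kappa)$.*
3. *The safeguard fails at most $1+\log_2(M/\ell_1)$ times, and always $\ell\le2M$.*
4. *In Step 2, the pair $(x,\lambda)$ is $(\delta,\|\tilde\xi\|,\eta)$-stationary.*
5. *Conditionally on the past, a cycle uses $O(\kappa M^2/\varepsilon^2)$ evaluations in expectation.*

PROOF. Since $\varepsilon\le\ell$ at all times, every point evaluated in a cycle lies in $B(x;2r)\subset B(x;\delta)$. By (5), $\beta=2\ell r$ satisfies $\beta\le\tau/(4W)$. Thus Lemma 4.2 applies to every point that passes (6) for $i\in\mathcal P$, and such a point is strictly feasible.

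From $D^2\preceq\kappa D$ and $D\succeq I$ we obtain, in Step 3,

$$
q=\frac{r\|\tilde\xi\|_D^2}{\|D\tilde\xi\|}\ge\frac{r\|\tilde\xi\|}{\sqrt\kappa}\ge\frac{r\varepsilon}{\sqrt\kappa}. \tag{10}
$$

By (5) and (10), $3W^2\beta^2/\tau\le Wr\varepsilon/(4\sqrt\kappa)\le Wq/4$. A serious step therefore decreases $\Phi_\eta$ by at least $Wq/4$, which gives property 2. The merit value never increases, so $f(x)\le\Phi_\eta(x)\le f(x_1)$. This completes the proof of property 1.

By (A1), test (6) can fail only when $\ell<M$. This gives property 3. The aggregate is a convex combination of gradients of $L_\lambda$ at points of $B(x;\delta)$, and $\mu_i=0$ when $g_i(x)\le-\eta$. This gives property 4.

Before a null step, the test in Step 4 has failed and $u$ has passed (6). Hence, by (10),

$$
L_\lambda(y)-L_\lambda(u)>-\frac q2-\frac{r\varepsilon}{4\sqrt\kappa}\ge-\frac{3q}4 .
$$

In the notation of Lemma 4.1 we have $q=\sigma\|\tilde\xi\|_D$, so (9) holds. If the safeguard interrupts the last null step of a cycle, we regard that step as completed when applying the lemma. A cycle with $N$ null steps uses at most $3N+3$ evaluations, and property 5 follows. □

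**THEOREM 4.4.** *Let (A1) and (A2) hold with $M\ge\ell_1$, and let $\delta,\varepsilon,\eta$ be the initial tolerances of Algorithm 3.1. Almost surely the algorithm makes infinitely many reports. The first reported pair is strictly feasible and $(\delta,\varepsilon,\eta)$-stationary. The expected number of evaluations before it is*

$$
O\!\left(\frac{\kappa M^2}{\varepsilon^2}\Big[1+\log\frac M{\ell_1}+\frac{\sqrt\kappa\,\Delta}{\delta\varepsilon}+\frac{\kappa M^2\Delta\log(1+p)}{\eta\,\varepsilon^2}\Big]\right).
$$

*If $\ell_1=M$, every evaluated point is strictly feasible.*

PROOF. By (5), $W\ge1$ and $\ell\le2M$, we have

$$
Wr\ge\min\Big\{\frac\delta2,\ \frac{\tau\varepsilon}{192\sqrt\kappa M^2}\Big\}.
$$

The merit value can decrease by at most $\Delta$ in total. By Lemma 4.3(2), the number of serious steps before the first report is at most

$$
\frac{8\sqrt\kappa\,\Delta}{\delta\varepsilon}+\frac{768\,\kappa M^2\Delta}{\tau\varepsilon^2}.
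$$

Every cycle ends with a serious step, a safeguard failure or a report. Lemma 4.3(3)–(5) now give the bound and the stationarity of the reported pair. The same argument applies after each report with the halved tolerances, so the next report occurs almost surely. If $\ell_1=M$, then (6) never fails, and Lemma 4.2 applies to every evaluated point. □

We now attach the index $k$ to the quantities present at the $k$th visit to Step 2.

**THEOREM 4.5.** *Let (A1) and (A2) hold. With probability one, the sequence generated by Algorithm 3.1 has the following properties.*

1. *The complementarity gap $-\sum_{i\in\mathcal P}\mu_{i,k}\,g_i(x_k)$ tends to zero.*
2. *For every accumulation point $\bar x$ of $(x_k)$, some subsequence of $(x_k,\lambda_k)$ converges to a stationary pair $(\bar x,\bar\lambda)$.*
3. *If this $\bar x$ is qualified, in particular if it satisfies the Cottle condition, then along the same subsequence $\mu_k$ converges to some $\bar\mu\ge0$ with*

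$$
0\in\partial L(\bar x,\bar\mu),\qquad \bar\mu_ig_i(\bar x)=0\quad(i\in\mathcal P).
$$

*In that case $\bar x$ is a KKT point of (1).*

PROOF. By Theorem 4.4 we may assume that there are infinitely many reports, so that $\delta_k,\varepsilon_k,\eta_k\to0$. Since $s\,\omega_\eta(s)\le\tau$, the complementarity gap lies in $[0,p\tau_k]$. This proves the first claim.

For the second claim we adapt an argument of Kiwiel [18]. The sequence $\Phi_k=\Phi_{\eta_k}(x_k)$ is nonincreasing and bounded below. By Lemma 4.3(2),

$$
\Phi_k-\Phi_{k+1}\ge\frac{\|\tilde\xi_k\|\,\|x_{k+1}-x_k\|}{8\sqrt\kappa}. \tag{11}
$$

We show that $\liminf_k\big(\|x_k-\bar x\|+\|\tilde\xi_k\|\big)=0$. If not, there is $c>0$ such that, for all large $k$, the inclusion $x_k\in B(\bar x;c)$ implies $\|\tilde\xi_k\|\ge c>\varepsilon_k$. All late reports are then made outside $B(\bar x;c)$. Since $\bar x$ is an accumulation point, the sequence passes infinitely often from $B(\bar x;c/2)$ to the complement of $B(\bar x;c)$. By (11), each late passage decreases $\Phi_k$ by at least $c^2/(16\sqrt\kappa)$. This contradicts the lower bound on $\Phi_k$.

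Hence $x_k\to\bar x$ and $\tilde\xi_k\to0$ along a subsequence. As $\Lambda$ is compact, we may assume that also $\lambda_k\to\bar\lambda$ along it. Lemma 4.3(4) and Lemma 2.5 show that $(\bar x,\bar\lambda)$ is stationary.

If $\bar x$ is qualified, then $\bar\lambda_0>0$. Thus $\mu_{i,k}=\lambda_{i,k}/\lambda_{0,k}\to\bar\lambda_i/\bar\lambda_0$, and division by $\bar\lambda_0$ gives the third claim. □

### 4.2 The multiplier bisection method

In the next two lemmas, $f$ and $g$ are supposed to be $M$-Lipschitz on a neighbourhood of $B(x;\delta)$. The proof of Theorem 4.8 verifies this at every basic point.

Suppose that we correct on a segment of slope $s\ge-\varepsilon/2$. The random translation changes the slope by at most $\varepsilon/4$. Since $\|\tilde\xi\|>\varepsilon$, the quantity $G$ in (9) satisfies

$$
G\ge\|\tilde\xi\|+s-\frac\varepsilon4\ge\max\Big\{\frac{\|\tilde\xi\|}4,\ s\Big\}. \tag{12}
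$$

Lemma 4.1 therefore applies, with $\kappa=1$, to any run of such corrections.

**LEMMA 4.6.** *Algorithm 3.2 uses $O(M^2/\varepsilon^2)$ evaluations in expectation. Unless it stops the method, it returns $d$ with $\|d\|=r$ and*

$$
\varphi_t(d)\le-\frac{r\varepsilon}2,\qquad \varphi_t\le\frac{r\varepsilon}{16}\ \text{ on }[0,d]. \tag{13}
$$

PROOF. The first inequality in (13) is the test at level $j=0$. Let $0\le i<2^J$. By the binary expansion of $i$, the segment $[0,i2^{-J}d]$ is made up of consecutive pieces, at most one from each level $j=1,\dots,J$. All these pieces passed their tests, so

$$
\varphi_t(i2^{-J}d)\le\sum_{j\ge1}r2^{-j}\theta_j=\frac{r\varepsilon}{128}\sum_{j\ge1}2^{-j/3}\le\frac{r\varepsilon}{32}.
$$

Every point of $[0,d]$ is within $r2^{-J}$ of such a grid point, and $Mr2^{-J}\le r\varepsilon/32$. This proves (13).

A scan interrupted at level $j$ uses $O(2^j)$ evaluations, including the correction. By (12), that correction has $G\ge\max\{\varepsilon/4,\theta_j\}$, whence

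$$
2^j\le128^{3/2}(G/\varepsilon)^{3/2}.
$$

By the first bound of Lemma 4.1, all interrupted scans together have expected cost $O(M^2/\varepsilon^2)$. There is at most one complete scan, and it costs $O(2^J)=O(M/\varepsilon)$. □

**LEMMA 4.7.** *Suppose that Algorithm 3.3 enters Step 2. After $O(JM^2/\varepsilon^2)$ further evaluations in expectation, it either stops or makes a move that decreases both $f$ and $g$ by at least $r\varepsilon/8$.*

PROOF. Step 2 calls the line search at most $J+1$ times, so its cost is covered by Lemma 4.6. If it moves because $h(d^+)\le0$, then $\varphi_1(d^+)\le\varphi_0(d^+)\le-r\varepsilon/2$. If it moves because $h(d^-)\ge0$, then $\varphi_0(d^-)\le\varphi_1(d^-)\le-r\varepsilon/2$.

Otherwise the bisection ends with $h(d^+)>0\ge h(d^-)$ and $t^--t^+=2^{-J}$. Let $t=t^+$. The function $h$ is $2M$-Lipschitz and $h(0)=0$. Hence, on $[0,d^-]$,

$$
|\varphi_t-\varphi_{t^-}|=2^{-J}|h|\le2^{1-J}Mr\le\frac{r\varepsilon}{16}.
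$$

Together with (13), this gives the following estimates for the single multiplier $t$:

$$
\varphi_t(d^\pm)\le-\frac{7r\varepsilon}{16},\qquad \varphi_t\le\frac{r\varepsilon}8\ \text{ on }\ \Gamma=[d^+,0]\cup[0,d^-]. \tag{14}
$$

The points $d^\pm$ and the set $\Gamma$ stay fixed during Steps 3 and 4. Only $v$ changes, so every path in Step 3 has ends with the required signs of $h$.

The path has length $4r$, so its last arc has length $2^{1-J}r$. Consequently

$$
|h(y)|\le2^{2-J}Mr\le\frac{r\varepsilon}8 .
$$

If $\varphi_t(y)\le-r\varepsilon/4$, then (7) shows that the move to $x+y$ decreases both functions by at least $r\varepsilon/8$.

Suppose instead that $\varphi_t(y)>-r\varepsilon/4$. If $y$ is on the first or last edge, then $y'=d^\pm$, and (14) gives $\varphi_t(y)>\varphi_t(y')$. Hence $\sigma>0$ and $[y',y]$ has positive slope. If $y$ is on a middle edge, then $y'\in\Gamma$ and $\sigma=r$. By (14), the slope then exceeds $-\varepsilon/4-\varepsilon/8>-\varepsilon/2$.

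In both cases (12) applies. By Lemma 4.1, the expected number of corrections in Step 4 is at most $640M^2/\varepsilon^2$. Each pass through Steps 3 and 4 uses $O(J)$ evaluations. □

The deformation of a path with two low endpoints is borrowed from the mountain pass argument [1]. Its use here is that a failed deformation always yields a null step for the same Lagrangian, so the multiplier bisection never has to be repeated at the same basic point.

**THEOREM 4.8.** *Consider problem (1) with the single constraint $g\le0$, where $g=\max_{i\in\mathcal P}g_i$ if $p>1$. Let (A1) and (A2) hold with known $M$, and let $0<\varepsilon\le M$, $\eta>0$ and $0<r\le\delta/3$. Almost surely, Algorithm 3.3 returns a strictly feasible $(\delta,\varepsilon,\eta)$-stationary pair for this problem. The expected number of evaluations is*

$$
O\!\left(\Big(1+\frac{\Delta}{r\varepsilon}\Big)\Big(\frac{M^2}{\varepsilon^2}\log\frac{2M}\varepsilon+\log\Big(2+\frac{Mr}\eta\Big)\Big)\right).
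$$

*If, in addition, $g(x_1)\le-\eta$ and $r\le\eta/(5M)$, then every evaluated point is strictly feasible.*

PROOF. By Lemmas 4.6 and 4.7, there are three kinds of moves.

- A move in Step 1(a) decreases $f$ by at least $r\varepsilon/2$.
- A move in Step 1(b) increases $f$ by at most $r\varepsilon/16$ and ends with $-\eta\le g<0$.
- A move in Step 2 or Step 4 decreases both $f$ and $g$ by at least $r\varepsilon/8$.

Each kind preserves $g<0$. After a move of the second kind, the next move, if there is one, is of the third kind. The two together decrease $f$ by at least $r\varepsilon/16$.

By induction, every basic point therefore lies in $K$ or within distance $r$ of a point of $K$. Since $r+\delta<2\delta$, assumption (A1) supplies the Lipschitz condition needed to apply the two lemmas at each successive basic point. It also follows that there are at most $1+32\Delta/(r\varepsilon)$ moves.

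The bisection in Step 1(b) ends at the latest when its segment has length at most $\eta/M$. It thus uses $O(\log(2+Mr/\eta))$ evaluations. By Lemmas 4.6 and 4.7, the remaining work at a basic point has conditional expectation $O(JM^2/\varepsilon^2)$. This proves the bound and almost sure termination.

At termination, $\tilde\xi\in\partial_\delta L_t(x)$ and $\|\tilde\xi\|\le\varepsilon$. A value $t>0$ is used only when $g(x)\ge-\eta$. Hence the returned pair is $(\delta,\varepsilon,\eta)$-stationary.

Under the additional assumptions, every basic point satisfies $g(x)\le-\eta+Mr$. Indeed, the moves in Step 1 start from $g<-\eta$ and have length at most $r$, while all other moves decrease $g$. Every evaluated point is within $3r$ of a basic point, so there $g\le-\eta+4Mr<0$. □

## 5 Comparison with Earlier Bounds

**Upper bounds.** Grimmer and Jia [13, Theorem 1] use $\tilde O(\Delta M^2\delta^{-1}\varepsilon^{-3})$ evaluations, with high probability, to find a feasible $x$ and weights $\lambda$ with

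$$
\operatorname{dist}\big(0,\lambda_0\partial_\delta f(x)+\lambda_1\partial_\delta g(x)\big)\le\varepsilon,\qquad \lambda_1|g|\le3M\delta\ \text{ on }B(x;\delta).
$$

Take $r=\delta/3$ and $\eta=M\delta$ in Theorem 4.8. The cost has the same order up to logarithms, and by the sum rule the output satisfies both of these conditions. In addition, it makes $\partial_\delta(\lambda_0f+\lambda_1g)(x)$ contain a vector of norm at most $\varepsilon$. Example 2.4 shows that this is strictly more: the residual of [13] can vanish while ours is at least $1/5$ for every radius and multiplier.

**Lower bounds.** An algorithm is *zero-respecting* if it starts at the origin and uses only coordinates on which some subgradient already seen is nonzero. Kornowski [19, Theorem 3.1] proves the following for an absolute constant $c>0$. If $\varepsilon\le c\min\{M,\delta M^2/\Delta,\Delta/\delta\}$, then in a suitable dimension there is an $M$-Lipschitz $f$ with $f(0)-\inf f\le\Delta$ on which every such algorithm, even a randomized one, needs $c\Delta M^2\delta^{-1}\varepsilon^{-3}$ queries to reach $\operatorname{dist}(0,\partial_\delta f(x))\le\varepsilon$.

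Adding the constraints $g_i\equiv-2\eta$ forces $\lambda_0=1$, so this lower bound also applies to Definition 2.1. Theorem 4.8 with $r=\delta/3$ attains its order up to logarithms. Theorem 4.4, with $\kappa=1$ and $\ell_1=M$, attains it for every $p$ when $\eta\varepsilon\ge M^2\delta\log(1+p)$. Like the methods of [8, 13], ours perturb their points and so are not literally zero-respecting. We do not prove a lower bound for arbitrary randomized algorithms.

**KKT residuals.** The outputs give approximate KKT points by the argument of [13, Lemma 2]. Let $(x,\lambda)$ be a $(\delta,\varepsilon,\eta)$-stationary output of either method. Suppose that

$$
\operatorname{dist}\Big(0,\partial_\delta\Big(\sum_i\nu_ig_i\Big)(x)\Big)\ge\gamma\ge2\varepsilon
$$

for every probability vector $\nu$ supported on the constraints with $g_i(x)\ge-\eta$; for the second method the only constraint is $g$. The sum rule gives $\varepsilon\ge(1-\lambda_0)\gamma-\lambda_0M$, so $\lambda_0\ge\gamma/(2\gamma+2M)$. With $\mu_i=\lambda_i/\lambda_0$ we obtain

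$$
\operatorname{dist}\big(0,\partial_\delta L(\cdot,\mu)(x)\big)\le2\varepsilon(1+M/\gamma).
$$

## 6 Conclusions

Under (A1) and (A2), a randomized limited memory interior point bundle method reaches the conclusion of [16, Theorem 4.8] almost surely at every qualified accumulation point. Complementarity is now a consequence of the method, semismoothness is not needed, and the expected number of evaluations has a bound independent of $n$. For a single or merged constraint, multiplier bisection and path search reduce this number to the unconstrained order, up to logarithms.

We have not determined whether the term $\eta^{-1}\varepsilon^{-4}$ is necessary when two or more constraints carry separate multipliers inside the Lagrangian. The methods have not been tested numerically.

## Appendix

**Limited memory matrices.** The analysis allows any choice of $D$, based on the past of the computation, that satisfies the inequalities in Steps 1 and 5 of Algorithm 3.1. The simplest is $D=I$.

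A limited memory BFGS or SR1 matrix with $\hat m$ correction pairs has the form $\vartheta I+ZCZ^T$, where $C$ is symmetric and $Z$ has at most $2\hat m$ columns [4]. A thin QR factorization of $Z$ and an eigendecomposition of order at most $2\hat m$ rewrite it as

$$
\vartheta(I-QQ^T)+Q\operatorname{diag}(\gamma_j)Q^T,\qquad Q^TQ=I .
$$

Projecting $\vartheta$ and the $\gamma_j$ onto $[1,\kappa]$ gives an admissible matrix for Step 1, with $O(n\hat m)$ storage. In Step 5 one may keep this matrix, or accept an SR1 update whenever it satisfies $I\preceq D'\preceq D$.

## References

[1] A. Ambrosetti and P. H. Rabinowitz. Dual variational methods in critical point theory and applications. *J. Funct. Anal.* 14 (1973).

[2] C. Audet, A. Brilli, Y. Diouane, S. Le Digabel, E. J. Silva and C. Tribes. A penalty-interior point method combined with MADS for equality and inequality constrained optimization. arXiv:2601.20811, 2026.

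[3] G. Buzaglo and G. Kornowski. Optimal algorithms for nonsmooth nonconvex stochastic optimization with constraints. arXiv:2610.13787, 2026.

[4] R. H. Byrd, J. Nocedal and R. B. Schnabel. Representations of quasi-Newton matrices and their use in limited memory methods. *Math. Program.* 63 (1994).

[5] F. H. Clarke. *Optimization and Nonsmooth Analysis.* Wiley, 1983.

[6] F. E. Curtis and M. L. Overton. A sequential quadratic programming algorithm for nonconvex, nonsmooth constrained optimization. *SIAM J. Optim.* 22 (2012).

[7] A. Cutkosky, H. Mehta and F. Orabona. Optimal stochastic non-smooth non-convex optimization through online-to-non-convex conversion. *ICML*, 2023.

[8] D. Davis, D. Drusvyatskiy, Y. T. Lee, S. Padmanabhan and G. Ye. A gradient sampling method with complexity guarantees for Lipschitz functions in high and low dimensions. *NeurIPS*, 2022.

[9] Y. Ding and Y. Yuan. Deterministic oracle complexity for Goldstein stationarity in nonsmooth nonconvex optimization with constraints. arXiv:2611.06739, 2026.

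[10] H. Fendl and H. Schichl. A feasible second order bundle algorithm for nonsmooth, nonconvex optimization problems with inequality constraints: I. Derivation and convergence. arXiv:1506.07937, 2015.

[11] A. V. Fiacco and G. P. McCormick. *Nonlinear Programming: Sequential Unconstrained Minimization Techniques.* Wiley, 1968.

[12] A. A. Goldstein. Optimization of Lipschitz continuous functions. *Math. Program.* 13 (1977).

[13] B. Grimmer and Z. Jia. Goldstein stationarity in Lipschitz constrained optimization. arXiv:2310.03690, 2023.

[14] N. Haarala, K. Miettinen and M. M. Mäkelä. Globally convergent limited memory bundle method for large-scale nonsmooth optimization. *Math. Program.* 109 (2007).

[15] M. I. Jordan, G. Kornowski, T. Lin, O. Shamir and M. Zampetakis. Deterministic nonsmooth nonconvex optimization. *COLT*, 2023.

[16] N. Karmitsa, M. M. Mäkelä and M. M. Ali. Limited memory bundle algorithm for inequality constrained nondifferentiable optimization. Report B 3/2007, Department of Mathematical Information Technology, University of Jyväskylä, 2007.

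[17] K. C. Kiwiel. *Methods of Descent for Nondifferentiable Optimization.* Springer, 1985.

[18] K. C. Kiwiel. Convergence of the gradient sampling algorithm for nonsmooth nonconvex optimization. *SIAM J. Optim.* 18 (2007).

[19] G. Kornowski. The complexity of finding stationary points in nonsmooth nonconvex optimization. arXiv:2609.17780, 2026.

[20] R. Mifflin. An algorithm for constrained optimization with semismooth functions. *Math. Oper. Res.* 2 (1977).

[21] C.-M. Tang, S. Liu, J.-B. Jian and J.-L. Li. A feasible SQP-GS algorithm for nonconvex, nonsmooth constrained optimization. *Numer. Algorithms* 65 (2014).

[22] I. Usmanova, Y. As, M. Kamgarpour and A. Krause. Log barriers for safe black-box optimization with application to safe reinforcement learning. *J. Mach. Learn. Res.* 25 (2024).

[23] P. Wolfe. A method of conjugate subgradients for minimizing nondifferentiable functions. *Math. Program. Study* 3 (1975).

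[24] J. Zhang, H. Lin, S. Jegelka, S. Sra and A. Jadbabaie. Complexity of finding stationary points of nonconvex nonsmooth functions. *ICML*, 2020.
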